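# Multiple Source Adaptation with Weights Learned from Unlabeled Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $k$ source domains comes with a hypothesis of loss at most $\epsilon$, some combination weighted by the source distributions has loss essentially at most $\epsilon$ on every mixture of the sources. We determine when this guarantee survives if each source must learn its weight function from its own unlabeled sample, with no assumption on the distributions. We consider the absolute loss, with binary hypotheses and targets built from any fixed number of tests in a given family. Input spaces are finite, the sample size may not depend on their size, and the sources may share a random seed. Our main result is that the guarantee survives if and only if the family is online learnable. For every other family, hypotheses built from $4k$ tests can force a loss of $\Omega(k\epsilon)$ at any sample size, even when the combination is tuned with full knowledge of the problem. We give a matching $O(k\epsilon)$ bound for families of finite four-way splitting rank, and show that two independent orders force a constant loss.

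## 1 Introduction

A learner who must serve several domains often receives a trained model from each, but cannot pool their data. Mansour, Mohri and Rostamizadeh [12] gave a theory for this situation. Source $i$ supplies its input distribution $D_i$ and a hypothesis $h_i$ with loss at most $\epsilon$ on $D_i$, and the target is an unknown mixture of the $k$ sources. They found three levels of performance. Constant weights can have constant loss even when $\epsilon=0$. Weights $D_i(x)$ guarantee a loss of $k\epsilon$. Weights $z_iD_i(x)$, for a suitable vector $z$, guarantee $\epsilon+\delta$ for any $\delta>0$.

In applications, each source replaces $D_i$ with a model fitted to its unlabeled data. Later guarantees account for this step through the Rényi divergence between the model and the truth [7, 13]. For arbitrary distributions, no sample size makes that divergence small. Yet the weights need not be accurate densities. They only need to direct each point to a suitable hypothesis, and the experiments of [12] succeeded with unigram models. This paper asks when *some* separately learned weights retain the guarantee for all distributions.

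Other work avoids density estimation by training a domain classifier or a router across the sources [2, 3], which gives up separate training. Goldberg [5] studied classifiers that compare scores learned separately from each class, and Long, Servedio and Simon [10] exhibited a problem on which generative learning fails although discriminative learning succeeds. Their setting corresponds to constant hypotheses with $\epsilon=0$. Our main question concerns the factor multiplying $\epsilon$, and whether tuning $z$ can reduce it from $k$ to $1$.

We answer it for binary hypotheses built from a family of tests, under the absolute loss. If the family is online learnable, we construct weights with loss $\epsilon+\delta$, from a number of unlabeled points independent of the distributions and of the finite input space (Theorem 3). If it is not, then for every sample size and every way of learning weights there is a problem on which even the best $z$ has expected loss at least $(k-1)\epsilon/9$ (Theorem 1). That problem has $\epsilon=\Theta(1/k^2)$ and hypotheses built from $4k$ tests. We also show that the order $k\epsilon$ is attainable when a certain rank is finite (Theorem 4), and that no multiple of $\epsilon$ is attainable when the tests contain two independent orders (Theorem 2).

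All three levels of [12] therefore reappear as optimal guarantees. For decision trees of arbitrary fixed size, over a fixed number of categorical attributes and some real attributes, we obtain the following.

| Real attributes | Best guarantee, up to an additive $\delta$ |
|---|---|
| none | $\epsilon$ |
| one | $\Theta(k\epsilon)$ |
| two or more | a constant, even when $\epsilon=0$ |

These results are information-theoretic. The sample sizes in the upper bounds and the input spaces in the lower bounds are very large, and we make no claim of efficiency.

Section 2 describes the model. Section 3 proves the lower bounds. Section 4 constructs weights for online learnable families, and Section 5 treats families of finite four-way rank.

## 2 Problem Set-Up

Let $\mathcal T$ be a nonempty family of *tests* $g\colon\mathcal X\to\{0,1\}$, and let $\mathcal T_s$ be the set of Boolean functions of at most $s$ tests. A *problem* on a finite input space $X\subseteq\mathcal X$ consists of distributions $D_1,\dots,D_k$ on $X$, a target $f\in\mathcal T_s$, and hypotheses $h_1,\dots,h_k\in\mathcal T_s$ such that
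$$\mathcal L(D_i,h_i,f):=\mathrm E_{x\sim D_i}|h_i(x)-f(x)|\le\epsilon .$$
We write $[N]=\{1,\dots,N\}$, $\Delta$ for the simplex of $\mathbb R^k$, and $D_z=\sum_iz_iD_i$.

In a *weighting scheme* with sample size $n$, source $i$ computes a function $w_i\colon X\to(0,\infty)$ from $n$ independent unlabeled draws from $D_i$ and a random seed shared by all sources. Its algorithm may depend on $i,X,\mathcal T,s,k,\epsilon$ and the desired accuracy. Like a density estimator, it sees neither labels nor hypotheses. For $z\in\Delta$, define
$$h_z(x)=\frac{\sum_iz_iw_i(x)h_i(x)}{\sum_iz_iw_i(x)},\qquad V=\min_{z\in\Delta}\max_{i}\mathcal L(D_i,h_z,f).$$
By linearity, $V$ is the loss of the best $z$ on the worst mixture. As in the main theorem of [12], $z$ may depend on the whole problem.

A *literal* is a set $\{g=0\}$ or $\{g=1\}$, also called a *side* of $g$. For $p\in\{1,2\}$ we define a rank $r_p$ on subsets of $\mathcal X$. The empty set has rank $-1$ and other sets have rank at least $0$. For $j\ge0$, a set has rank at least $j+1$ if some $p$ tests cut it into $2^p$ parts, each of rank at least $j$. Both ranks are monotone under inclusion. The rank $r_1$ is Shelah's 2-rank [14], and the *four-way rank* $r_2$ is a form of the op-rank of Guingona and Hill [6].

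We use the following known equivalences [9, 14]; see also [1]. The family $\mathcal T$ is online learnable if and only if its Littlestone dimension is finite, if and only if $r_1(\mathcal X)<\infty$. If it is not online learnable, then for every $N$ there are $N$ points, which we identify with $[N]$, on which $\mathcal T$ realizes all thresholds $1[x\ge c]$, $c\in[N]$.

We say that $\mathcal T$ has *two independent orders* if, for every $N$, some copy of $[N]^2$ in $\mathcal X$ has all thresholds on both coordinates realized by $\mathcal T$.

Consider, for example, equality tests on $c$ categorical attributes and threshold tests on real attributes. An equality test either leaves one part of a set empty or makes one more attribute constant on a part. Two thresholds on the same attribute leave one of four parts empty. By induction, $r_1\le c$ when there is no real attribute, and $r_2\le c$ when there is one. One real attribute gives $r_1=\infty$, and two give independent orders. The table thus follows from Theorems 1–4.

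## 3 Limits of Learned Weights

### 3.1 The influence of sample points

Let $\sigma_1,\sigma_2\colon[N]^d\times[N]^t\to\mathbb R$ be a pair of random functions, possibly dependent, which we call *scores*. Put
$$p(a,b,x)=\Pr[\sigma_1(a,x)>\sigma_2(b,x)].$$
The *type* of a tuple of distinct numbers is their relative order. Following the use of Ramsey's theorem in [1], we pass to a set on which $p$ nearly depends only on the type. We then show that all the entries of $a$ together have only one unit of influence on $p$.

**Lemma 1.** *Fix $d,t,J,M_0\ge1$ and $\gamma>0$. For $N$ large enough, given any $J$ pairs of scores, there is $Y\subseteq[N]$ of size $M_0$ on which each pair has the following property. There are numbers $I_e(\alpha)\ge0$, indexed by $e\in[d]$ and by the types $\alpha$ of $(a,x)$, such that:*

1. *$\sum_eI_e(\alpha)\le1+\gamma$ for every $\alpha$.*
2. *Let $(a,b,x)$ and $(a',b',x')$ each have distinct entries in $Y$. Suppose $(a,x)$ and $(a',x')$ have type $\alpha$, and $(b,x)$ and $(b',x')$ have a common type. Say that $e$ moves if the number of entries of $b$ below $a_e$ differs from the number of entries of $b'$ below $a'_e$. Then*
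$$|p(a,b,x)-p(a',b',x')|\le\gamma+\sum_{e\text{ moves}}I_e(\alpha).$$

*Proof.* Let $L\ge2/\gamma$ be a large integer. Color each $(2d+t)$-subset of $[N]$ by the values $\lfloor Lp\rfloor$, over all its arrangements and all $J$ pairs. Ramsey's theorem gives a set $Y'$, as large as we wish, on which each $p$ is within $1/L$ of a function $\bar p$ of the type. We take $Y\subseteq Y'$. Define $I_e(\alpha)$ as the largest value of $|\bar p(T')-\bar p(T)|$ over types $T,T'$ that extend $\alpha$ and differ only by moving $a_e$ upward across a run of consecutive entries of $b$.

For part 2, list the entries of $(a,x)$ in increasing order, and record the number of entries of $b$ below each. The two configurations give nondecreasing sequences that agree at the entries of $x$. Raise the counts that must increase, from the top down. Then lower those that must decrease, from the bottom up. Every intermediate sequence is nondecreasing, and each moving entry crosses one run. The triangle inequality gives part 2.

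For part 1, fix $\alpha$. Choose $T_e,T'_e$ attaining $I_e(\alpha)$, and put $c_e=\bar p(T'_e)-\bar p(T_e)$. In $Y'$, choose $x$ and nonoverlapping windows $y_{e,1}<\dots<y_{e,L}$, $e\in[d]$, arranged according to $\alpha$. Leave $d$ spare elements between consecutive chosen elements and at both ends. For $\xi\in[L]^d$, let $a(\xi)=(y_{e,\xi_e})_e$. For $v\in[L]$, form $b^{e,v}$ from spare elements, placing the run just below $y_{e,v}$ and the other entries outside the windows as $T_e$ prescribes. Then
$$\big|p(a(\xi),b^{e,v},x)-\bar p(T_e)-c_e1[v\le\xi_e]\big|\le1/L.\tag{1}$$

Let $\vartheta_1,\dots,\vartheta_d$ be uniform on $(0,1]$, independent of each other and of the scores, and put $\xi_e=\lceil L\vartheta_e\rceil$. For each outcome of the scores, sort $[L]^d$ by $\sigma_1(a(\xi),x)$ and cut it into $L$ equal consecutive groups. Let $G$ be the group of $\xi$. For fixed $e$ and $u\in(0,1]$, the indicator of
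$$\sigma_1(a(\xi),x)>\sigma_2(b^{e,\lceil Lu\rceil},x)$$
is constant on each group, with at most one exception. It therefore equals a function $\varphi_{e,G}(u)\in\{0,1\}$ of the group, except with probability at most $1/L$ over $\xi$.

Put $\Lambda(u)=\ln|1-(1-1/L)e^{2\pi\mathrm iu}|$. This function has period $1$ and mean $0$. It satisfies $|\Lambda'|\le2\pi L$, and $\Lambda(u)=-\ln L+O(1)$ for $|u|\le1/L$. Define
$$\Phi_{e,G}(\vartheta)=\int_0^1\Lambda'(\vartheta-u)\,\varphi_{e,G}(u)\,du .$$
In $\mathrm E\,\Phi_{e,G}(\vartheta_e)$, replace $\varphi_{e,G}$ by the true indicator and then apply (1). Each step costs at most $2\pi$. The constant $\bar p(T_e)$ contributes zero, so
$$\mathrm E\,\Phi_{e,G}(\vartheta_e)=c_e\,\mathrm E\big[\Lambda(\vartheta_e)-\Lambda(\vartheta_e-\xi_e/L)\big]+O(1)=c_e\ln L+O(1).\tag{2}$$

We next use Zygmund's inequality for conjugate functions [15], whose proof is short. For a $\{0,1\}$-valued $\varphi$ with transform $\Phi$ as above, the function
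$$F(\zeta)=\pi\int_0^1\frac{e^{2\pi\mathrm iu}+\zeta}{e^{2\pi\mathrm iu}-\zeta}\Big(\varphi(u)-\frac12\Big)du$$
is holomorphic in the unit disc. Moreover $|\mathrm{Re}\,F|\le\pi/2$, $F(0)$ is real, and $\mathrm{Im}\,F((1-1/L)e^{2\pi\mathrm i\vartheta})=\Phi(\vartheta)$. For $0<\lambda<1$, taking real parts in the mean value formula for $e^{\mp\mathrm i\lambda F}$ gives
$$\int_0^1e^{\pm\lambda\Phi(\vartheta)}d\vartheta\le\frac1{\cos(\lambda\pi/2)}.$$
Condition on the scores, bound the term for $G$ by the sum over all $L$ groups, and use the independence of the $\vartheta_e$. This gives
$$\mathrm E\exp\Big(\lambda\sum_e\operatorname{sign}(c_e)\Phi_{e,G}(\vartheta_e)\Big)\le\frac L{\cos^d(\lambda\pi/2)}.$$
By Jensen's inequality and (2), $\lambda\sum_e|c_e|\ln L\le\ln L+O_{d,\lambda}(1)$. Taking $\lambda$ close to $1$, and then $L$ large, proves part 1. $\square$

### 3.2 One order

The following observation handles all $z$ at once. Suppose that only $h_c$ is correct at $x$, that only $h_j$ is correct at $x'$, and that
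$$\frac{w_c(x)}{w_j(x)}\le\frac{w_c(x')}{w_j(x')}.\tag{3}$$
We call this an *inversion*. The normalized weight of $c$ at $x$ and that of $j$ at $x'$ then sum to at most $1$. Hence, for every $z$, the losses of $h_z$ at $x$ and $x'$ sum to at least $1$.

We build distributions from *segments*: sets of $2M$ consecutive elements of $Y$, each identified with $[2M]$ and shared by two sources. A source produces a point in a segment by drawing $y$ uniformly from $[M]$ and applying an increasing map, which depends on the *state* of the segment.

- In state $0$, both sources use the identity.
- In state $i$, the segment has a uniformly random parameter $v\in[M]$. Source $i$ uses $y\mapsto v+y-1$ and is called *nested*. The other source uses $y\mapsto y+M\cdot1[y\ge v]$, and so gives no mass to the interval occupied by source $i$.

The *test point* of a segment is a fresh draw from the nested source, or from either source in state $0$.

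We couple the three states of a segment shared by $i$ and $j$. Keep the draws $y$ of all sample points fixed, and draw $u,v$ independently and uniformly from $[M]$. In state $0$ the test point is $u$. In state $i$ the parameter is $v$, in state $j$ it is $u$, and in both the test point is $u+v-1$. Each state then has its correct law. As $M\to\infty$, all draws are distinct with probability $1-o(1)$. On this event, the position of the test point among the points of source $i$ is the same in all three states. Its position among the points of source $j$ is the same in states $i$ and $j$.

**Theorem 1.** *Suppose $\mathcal T$ is not online learnable. Let $k\ge2$, $s=4k$ and $\epsilon=1/(2(k-1)^2)$. For every $n$ there is a finite $X$ on which every weighting scheme with sample size $n$ has a problem with*
$$\mathrm E[V]\ge\frac{k-1}9\,\epsilon .$$

*Proof.* Take $X=[N]$ with all thresholds. For each pair $i<j$, define the scores
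$$\sigma_1(a,x)=\frac{w_i(x_1)}{w_i(x_2)},\qquad\sigma_2(b,x)=\frac{w_j(x_1)}{w_j(x_2)},$$
where $w_i$ is computed from the sample $a$ and $w_j$ from the sample $b$. Apply Lemma 1 to all these pairs, and cut $Y$ into $k(k-1)$ segments, two for each pair of sources. Here $M$ is a large multiple of $k-1$. Each source gives mass $1/(2(k-1))$ to each of its segments.

We draw a random problem. Choose a source $c$ uniformly. For each $j\ne c$, put a uniformly chosen segment of the pair $\{c,j\}$ in state $j$, and let $B_j$ be the interval that source $j$ occupies there. All other segments are in state $0$. In the remaining segment of $\{c,j\}$, cut $[M]$ into $k-1$ equal intervals and choose one, $A_j$, uniformly. Thus
$$D_c(A_j)=D_j(A_j)=\epsilon,\qquad D_j(B_j)=(k-1)\epsilon,\qquad D_c(B_j)=0.$$

Let $f=0$. On $Y$, let $h_c$ be the indicator of $\bigcup_jB_j$, and for $l\ne c$ let $h_l$ be the indicator of $\bigcup_jA_j\cup\bigcup_{j\ne l}B_j$. Each hypothesis is realized by at most $4(k-1)$ thresholds and has loss at most $\epsilon$ on its source. Only $h_c$ is correct on $A_j$, and only $h_j$ is correct on $B_j$.

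Given the problem and the weights, let $\beta_j$ be the probability of (3) for independent uniform $x\in A_j$ and $x'\in B_j$. For every $z$,
$$\mathcal L(D_c,h_z,f)+\frac1{k-1}\sum_{j\ne c}\mathcal L(D_j,h_z,f)\ge\epsilon\sum_{j\ne c}\beta_j .$$
Hence $V\ge\frac\epsilon2\sum_{j\ne c}\beta_j$.

Fix $i<j$. Given $c\in\{i,j\}$, the states of their two segments are uniform over $(i,0),(j,0),(0,j),(0,i)$. Write $p_{i0},p_{j0},p_{0j},p_{0i}$ for the corresponding probabilities of $\sigma_1>\sigma_2$ at the two test points. A uniform point of the random interval $A_j$ or $A_i$ is uniform on $[M]$ and independent of the samples. The four inversion probabilities are therefore at least $1-p_{i0}$, $p_{j0}$, $1-p_{0j}$ and $p_{0i}$.

Use the coupling in both segments. Every other segment contains points of at most one of the two sources, so its state does not affect the type of $(a,b,x)$. When the draws are distinct, $(a,x)$ has the same type $\alpha$ in all four cases. Between $(i,0)$ and $(j,0)$, the type of $(b,x)$ is unchanged and only entries in the first segment move. The same holds between $(0,j)$ and $(0,i)$, with the second segment. These two sets of entries are disjoint, so Lemma 1 gives
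$$(p_{i0}-p_{j0})+(p_{0j}-p_{0i})\le1+3\gamma+o(1).$$
The four inversion probabilities thus average at least $(1-3\gamma-o(1))/4$, which is at least $2/9$ for small $\gamma$ and large $M$. Averaging over pairs gives $\mathrm E\sum_{j\ne c}\beta_j\ge2(k-1)/9$. Some fixed problem does at least as badly as the average. $\square$

### 3.3 Two orders

**Theorem 2.** *Suppose $\mathcal T$ has two independent orders. Let $k=2$, $s=5$ and $\epsilon=0$. For every $n$ there is a finite $X$ on which every weighting scheme with sample size $n$ has a problem with $\mathrm E[V]\ge1/17$.*

*Proof.* Take $X=[N]^2$ and the same scores, now with $d=2n$ and $t=4$ scalar entries. Cut $Y$ into four segments and use them as the sides of two squares. Each source gives mass $1/2$ to each square and draws the two coordinates independently.

For $o,c\in\{1,2\}$, define a random problem as follows. In coordinate $o$, source $c$ is nested in the first square and the other source is nested in the second. The other two segments are in state $0$. Let $h_1=1$ and $h_2=0$. Five thresholds on coordinate $o$ define a target equal to $1$ on the support of $D_1$ and to $0$ on that of $D_2$.

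Let $p_{oc}$ be the probability of $\sigma_1>\sigma_2$ at the test points of the two squares. The inversion probability is at least $1-p_{o1}$ for $c=1$, and at least $p_{o2}$ for $c=2$. Under the coupling, with distinct draws, $\alpha$ is the same in all four cases. Changing $c$ preserves the type of $(b,x)$ and moves only entries of coordinate $o$. By Lemma 1, $\sum_o(p_{o1}-p_{o2})\le1+3\gamma+o(1)$.

Some case therefore has inversion probability at least $(1-3\gamma-o(1))/4$. Each test point is drawn from a component of mass $1/4$ of the uniform mixture. So $\mathrm E[V]\ge(1-3\gamma-o(1))/16\ge1/17$. $\square$

## 4 Existence of Good Weights

### 4.1 Levels

This subsection serves both upper bounds. Fix $p\in\{1,2\}$ with $R=r_p(\mathcal X)<\infty$, fix an accuracy $\rho>0$, and put $m=2R+1$. We decompose each source according to rank, in the spirit of stable regularity [11]. The cut-offs are random and shared, a device familiar from replicable learning [8].

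For $0\le j\le R$, a *$j$-cell* is a subset of $X$ of rank at most $j$ that is an intersection of at most $2(R-j)$ literals. We fix one such description for each $j$-cell. The only $(-1)$-cell is the empty set, and $X$ is an $R$-cell. By the definition of rank,
$$\text{any }p\text{ tests cut a }j\text{-cell into }2^p\text{ parts, one of which is a }(j-1)\text{-cell}.\tag{4}$$

The shared seed consists of independent thresholds $\theta_j$, uniform on $\{\kappa_j2^{-t}:t\in[T]\}$. Take $T\ge4k^2(R+1)/\rho$ and $\kappa_R=\rho/(2k)$. The remaining scales will be chosen in the order $\kappa_{R-1},\dots,\kappa_0$. Each is taken small in terms of the earlier choices, and none depends on $X$, on $n$ or on the problem. Put $N_j=2^T/\kappa_j$ and $\theta_{-1}=0$.

Let $P_i$ be the empirical distribution of source $i$. For $j=0,\dots,R$, the source repeatedly selects the $j$-cell whose unassigned points have the largest $P_i$-mass, as long as this mass is at least $\theta_j$. Ties are broken by a fixed rule. Each newly assigned point $x\in X$ receives the *level* $\ell_i(x)=j$, and the mass just assigned is recorded as $q_i(x)$. Points never assigned receive $\ell_i(x)=R+1$ and $q_i(x)=1$.

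Let $P_i^j$ be the unnormalized restriction of $P_i$ to level $j$. At most $N_j$ cells are selected at level $j$. By the stopping rule, every $(j-1)$-cell $C$ satisfies
$$P_i^j(C)\le\theta_{j-1}.\tag{5}$$
Call $x$ *exceptional* for $i$ if $\ell_i(x)=R+1$ or if $\ell_l(x)<\ell_i(x)$ for some source $l$. Let $O_i$ be the $P_i$-mass of these points.

**Lemma 2.** $\mathrm E\sum_iO_i\le\rho$.

*Proof.* Condition on the samples and on $\theta_0,\dots,\theta_{j-1}$. Without a stopping threshold, source $l$ would select nonincreasing masses at level $j$, with sum at most $1$. The threshold keeps those that are at least $\theta_j$. For each such mass $q$, summing a geometric series gives $\mathrm E[\theta_j1[\theta_j\le q]]\le2q/T$. So the number $\nu$ of selected cells satisfies $\mathrm E[\theta_j\nu]\le2/T$.

In each of these cells, the points with $\ell_i>j$ have $P_i$-mass less than $\theta_j$. Also, level $R+1$ has mass less than $\theta_R$, because $X$ is an $R$-cell. Summing over $i,l,j$ gives the bound $2k^2(R+1)/T+k\kappa_R\le\rho$. $\square$

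**Lemma 3.** *The family $\mathcal T$ has finite VC dimension. Suppose each $w_i$ is a function of at most $M$ tests, which may depend on the sample, where $M$ does not depend on $X$ or $n$. Then, for some $n$ independent of $X$ and of the problem, there is a random variable $\Xi$ with $\mathrm E\,\Xi\le\rho$ such that*
$$|\mathcal L(D_i,h,f)-\mathcal L(P_i,h,f)|\le\Xi$$
*for all $i$ and all $h\in\{h_1,\dots,h_k\}\cup\{h_z:z\in\Delta\}$.*

*Proof.* A shattered set of size $2^{2R+2}$ would give $2R+2$ tests realizing all sign patterns, and hence rank greater than $R$. So $\mathcal T$ has finite VC dimension, and by Sauer's lemma so does $\mathcal T_{M'}$, where $M'=kM+(k+1)s$. Each $|h-f|$ is a $[0,1]$-valued function of $M'$ tests. Integrating over its level sets, we may take $\Xi=\max_i\sup_{A\in\mathcal T_{M'}}|D_i(A)-P_i(A)|$. By the Vapnik–Chervonenkis inequality [4], $\mathrm E\,\Xi\to0$ uniformly over distributions. $\square$

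### 4.2 Online learnable families

Take $p=1$, let $B\ge\max\{1,k\sum_jN_j/\rho\}$, and define
$$w_i(x)=B^{-\ell_i(x)}q_i(x).$$
These weights need not be close to $D_i$. They do, however, satisfy the one inequality that the fixed point argument of [12] needs.

**Lemma 4.** *For suitable scales $\kappa_j$, every $z\in\Delta$ satisfies*
$$\sum_iz_i\mathcal L(P_i,h_z,f)\le\sum_iz_i\mathcal L(P_i,h_i,f)+3\rho+\sum_iO_i.$$

*Proof.* Fix a level $j\le R$. Let $\mathcal G$ consist of the tests defining $f$, the $h_i$, and the $j$-cells selected by any source. Then $|\mathcal G|\le kmN_j+(k+1)s$. For every selected $j$-cell and every test in $\mathcal G$, take the part given by (4). Let $Z_j$ be the union of these parts. By (5), a small enough $\kappa_{j-1}$ ensures that for all $i$,
$$P_i^j(Z_j)\le kN_j|\mathcal G|\theta_{j-1}<\min\{\theta_j,\rho/(R+1)\}.$$

Call $C\setminus Z_j$ the *core* of a selected $j$-cell $C$. All tests of $\mathcal G$ are constant on a core, and they determine membership in every selected $j$-cell. So two cores are equal or disjoint. A source cannot select two $j$-cells with the same core, since the second would assign only points of $Z_j$, of mass less than $\theta_j$.

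For a core $K$, let $S_K$ be the set of sources that selected a cell with this core, and let $q_{lK}$ be the mass recorded by $l\in S_K$. Let $e_{lK}$ be the constant value of $|h_l-f|$ on $K$, and put $Q_K=\sum_{l\in S_K}z_lq_{lK}$.

Consider $x\in K$ with $\ell_l(x)\ge j$ for all $l$. Then $w_l(x)=B^{-j}q_{lK}$ for $l\in S_K$, and $w_l(x)\le B^{-j-1}$ for the other sources. Therefore
$$Q_K\,|h_z(x)-f(x)|\le\sum_{l\in S_K}z_lq_{lK}e_{lK}+\frac1B.\tag{6}$$
Since $\sum_iz_iP_i^j(K)\le Q_K$, the right side of (6) bounds the total loss on these points under $\sum_iz_iP_i^j$. Moreover, for each $l$,
$$\sum_{K:\,l\in S_K}q_{lK}e_{lK}\le P_l^j(h_l\ne f)+P_l^j(Z_j).$$
Summing (6) over all cores and levels thus gives at most $\sum_lz_l\mathcal L(P_l,h_l,f)+2\rho$. A point of source $i$ not yet counted is exceptional or lies in $Z_{\ell_i(x)}$. Such points contribute at most $\sum_iO_i+\rho$. $\square$

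Each $w_i$ is a function of at most $m\sum_jN_j$ tests. Lemmas 2–4, with $\rho=\delta/6$, give $\mathrm E\max_z\mathcal L(D_z,h_z,f)\le\epsilon+\delta$.

Lemma 2 of [12] uses Brouwer's theorem to show the following. If $L_1,\dots,L_k$ are continuous nonnegative functions on $\Delta$ and $\eta>0$, then some $z$ has $L_i(z)\le\sum_lz_lL_l(z)+\eta$ for all $i$. Our weights are positive, so the lemma applies to $L_i(z)=\mathcal L(D_i,h_z,f)$. It yields $V\le\max_z\mathcal L(D_z,h_z,f)$, which proves the next theorem.

**Theorem 3.** *Suppose $\mathcal T$ is online learnable. For all $s,k$ and $\delta>0$ there is an $n$ such that every finite $X$ has a weighting scheme with sample size $n$ for which, on every problem,*
$$\mathrm E[V]\le\mathrm E\Big[\max_{z\in\Delta}\mathcal L(D_z,h_z,f)\Big]\le\epsilon+\delta .$$

When the target mixture is known, its coefficients can thus serve as $z$, and no labels are needed. Theorem 3 and Theorem 1, applied with any $k\ge11$, give our main result.

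**Corollary 1.** *The guarantee $\mathrm E[V]\le\epsilon+\delta$ is attainable for all $s,k,\epsilon$ and $\delta>0$, with a sample size independent of the finite input space, if and only if $\mathcal T$ is online learnable.*

## 5 Families of Finite Four-Way Rank

We now take $p=2$ and match the order of the bound in Theorem 1 using the uniform vector $u=(1/k,\dots,1/k)$. Inside a cell, and up to sets of lower rank, the tests behave like the edges of a tree. The sources will sweep these trees in a common order.

### 5.1 A common order

Fix a level $j$. Call a set *small* if it lies in a $(j-1)$-cell, and *3-small* if three such cells cover it. A literal $a$ is *proper* for a $j$-cell $C$ if neither $C\cap a$ nor $C\setminus a$ is 3-small. For proper literals, write $a\prec b$ if $C\cap(a\setminus b)$ is small and $C\cap(b\setminus a)$ is not 3-small.

**Lemma 5.** *The relation $\prec$ has no cycles.*

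*Proof.* Work inside $C$, and let $a_0\prec a_1\prec\cdots$. We show by induction on $t-r$ that $a_r\setminus a_t$ is small whenever $r<t$. Let $t-r\ge2$. The set $a_r\setminus a_t$ is covered by the two small sets $a_r\setminus a_{r+1}$ and $a_{r+1}\setminus a_t$. Since $a_r$ and $a_t$ are proper, neither $a_r\cap a_t$ nor the complement of $a_r\cup a_t$ is small. Nor is $a_t\setminus a_r$, because together with $a_{r+1}\setminus a_t$ it covers $a_{r+1}\setminus a_r$. By (4), the fourth part $a_r\setminus a_t$ is small.

If $a_t=a_0$ for some $t\ge1$, then $a_1\setminus a_0$ is small, contradicting $a_0\prec a_1$. $\square$

We form a list that depends only on $X$, $\mathcal T$ and $j$. Take the $j$-cells in any fixed order. For each cell $C$, list the sets $C\cap a$ for proper $a$, in an order extending $\prec$, and then list $C$. Each entry is an intersection of at most $m$ literals.

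Level $j$ has two further parameters, $\gamma$ and $\tau$. They are chosen in this order, after $\kappa_j$ and before $\kappa_{j-1}$, and we require $3\kappa_{j-1}<\tau$. Source $i$ forms a set $\mathcal G_i$ consisting of the tests of its selected $j$-cells and a $\gamma$-cover of $\mathcal T$ in $L_1(P_i)$. Such a cover has size bounded in terms of $\gamma$ and the VC dimension [4]. The *blocks* of source $i$ are the parts into which $\mathcal G_i$ cuts $X$. Their number is at most some $A$ that does not depend on $\tau$. In each block, every test has a side of $P_i^j$-mass at most $\gamma$.

In each block $\beta$, the source goes through the list. At an entry $F$, if the uncovered part of $\beta\cap F$ has $P_i^j$-mass $q\ge\tau$, that part becomes a *piece* and is marked as covered. Its points of level $j$ receive
$$\mathrm{key}_i(x)=(j,\ \text{position of }F,\ -q).$$
Points that receive no key at their level, including those of level $R+1$, have key $\infty$. A block of positive $P_i^j$-mass lies in a selected cell, and this cell is on the list. So the points with key $\infty$ have $P_i^j$-mass at most $A\tau$.

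Number the finitely many possible keys in increasing lexicographic order, with $\infty$ last. Set $w_i(x)=B^{-t}$, where $t$ is the number of $\mathrm{key}_i(x)$ and $B\ge\max\{1,k/\rho\}$. With $E_l=\{h_l\ne f\}$, every $i$ and $x$ then satisfy
$$|h_u(x)-f(x)|\le\rho+\sum_l1\big[x\in E_l,\ \mathrm{key}_l(x)\le\mathrm{key}_i(x)\big].\tag{7}$$

**Lemma 6.** *For each entry $F$ and test $g$, there is a side $b(F,g)$ of $g$ with the following property. For every source $i$ and block $\beta$, the part of $\beta\cap F\cap b(F,g)$ that is uncovered just before $F$ has $P_i^j$-mass less than $\tau$.*

*Proof.* If $F\cap b$ is 3-small for some side $b$, take that side and use (5). Otherwise both sides are proper for the cell $C$ from which $F$ arose. If $F$ is the final entry $C$, then $C\cap b$ precedes it for either side. If $F=C\cap a$, then by (4) some side $b$ has $C\cap(b\setminus a)$ small. Since $F\setminus b$ is not 3-small, $b\prec a$, and again $C\cap b$ precedes $F$. Once an entry has been processed, its uncovered mass in each block is less than $\tau$. $\square$

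### 5.2 Loss of the uniform combination

**Lemma 7.** *For any $\rho'>0$, the parameters $\gamma,\tau,\kappa_{j-1}$ can be chosen so that $A\tau\le\rho'$ and, for all sources $i,l$,*
$$P_i^j\big\{x\in E_l:\ \ell_l(x)=j,\ \mathrm{key}_l(x)\le\mathrm{key}_i(x)<\infty\big\}\le(m+1)P_l^j(E_l)+\rho'.$$

*Proof.* Write $P=P_i^j$, $Q=P_l^j$ and $E=E_l$. Let $\mathcal G$ contain $\mathcal G_i$, $\mathcal G_l$, the at most $2s$ tests defining $E$, and the tests of the at most $1/\tau$ entries at which source $l$ made a piece. For every $j$-cell selected by $l$ and every two tests in $\mathcal G$, take the part given by (4). Let $Z$ be the union of these parts. By (5), we can choose $\kappa_{j-1}$ so that $P(Z)+Q(Z)\le\tau/2$. Each piece of $l$ then keeps mass at least $\tau/2$ outside $Z$.

Below, emptiness and inclusion are understood after deleting $Z$. A test *splits* a set if it takes both values on it. Inside a cell selected by $l$, any two tests of $\mathcal G$ leave one of their four parts empty. Consequently, inside such a cell, a test of $\mathcal G$ splits at most one block of $i$ and at most one block of $l$. Indeed, a test separating two split blocks would leave no part empty.

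*Few pieces of $l$ are split.* Let $g$ be a test of $E$, and let $\alpha$ be a block of $l$ that lies in a selected cell and is split by $g$. If $Q(\alpha\setminus Z)\le2\gamma$, then $\alpha$ has at most $4\gamma/\tau$ pieces. Suppose otherwise. Call a literal *light* if its $Q$-mass in $\alpha$ is at most $\gamma$. Every test has a light side, and two light literals cannot cover $\alpha$.

The first piece whose entry has no light literal leaves uncovered mass at most $m\gamma$. So there are at most $1+m\gamma/\tau$ pieces of this kind.

Now take a piece split by $g$ whose entry has a light literal $a$, and let $b$ be the light side of $g$. Within $\alpha$, the literal $a$ meets both sides of $g$, and $a\cup b$ is not everything. Hence $b\subseteq a$. Any two such literals $a$ therefore intersect without covering $\alpha$, so they are nested. All these pieces lie in one light literal, and there are at most $2\gamma/\tau$ of them.

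In total, the number of pieces split by some test of $E$ is at most
$$S=2sN_j\big(1+(m+4)\gamma/\tau\big).$$

*The mass captured by one piece.* Let $G$ be a piece of $l$ in block $\alpha$, with entry $F$ and mass $q$. Let $H$ be the set of points of $G\setminus Z$ that have level $j$ for both sources and satisfy $\mathrm{key}_l\le\mathrm{key}_i$. These points are uncovered for source $i$ just before $F$. Every block $\beta$ of $i$ has $P(H\cap\beta)\le q$. This is clear if $i$ makes no piece at $F$ in $\beta$, and otherwise it follows from the third component of the keys.

At most one block $\beta^*$ of $i$ avoids all the sides $b(F,g)$, $g\in\mathcal G_i$. If there is none, put $\beta^*=\emptyset$. By Lemma 6, every other block has $P(H\cap\beta)<\tau$.

Among the blocks meeting $H$, at most $m$ have $\beta\cap\alpha$ split by a test of $F$. Let $n_G$ count the others. For them $\beta\cap\alpha\subseteq F$, so no later piece in $\alpha$ meets $\beta$. Thus $\sum_Gn_G\le A^2$, and
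$$P(H\setminus\beta^*)\le(m+n_G)\tau .$$

If no test of $E$ splits $G$, then $G$ is contained in $E$ or disjoint from it. Since $\tau\le q$,
$$P(H\cap E)\le(m+1)\big(Q(G\cap E)+Q(G\cap Z)\big)+n_G\tau.$$

If $G$ is split, let $U$ be the union of the sides $b(F,g)$ over the tests of $E$. Membership in $E$ is constant outside $U$. By Lemma 6, both $P(H\cap\beta^*\cap U)$ and $Q(G\cap U)$ are at most $2s\tau$. If $E\subseteq U$, then $P(H\cap\beta^*\cap E)\le2s\tau$. Otherwise $P(H\cap\beta^*)\le q\le Q(G\cap E)+2s\tau$. In either case,
$$P(H\cap E)\le Q(G\cap E)+(2s+m+n_G)\tau.$$

Summing over pieces and adding $P(Z)$ bounds the left side of the lemma by
$$(m+1)Q(E)+(m+1+A^2)\tau+(2s+m)\tau S.$$
The last two terms total at most $\rho'$ once $\gamma$, and then $\tau$, are small enough. $\square$

Take $\rho'=\rho/(k(R+1))$ at every level, and integrate (7) against $P_i$. Exceptional points contribute at most $O_i$, and other points with key $\infty$ contribute at most $\rho$. At the remaining points, $\mathrm{key}_l\le\mathrm{key}_i$ forces equal levels, so Lemma 7 applies. Therefore
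$$\mathcal L(P_i,h_u,f)\le(m+1)\sum_l\mathcal L(P_l,h_l,f)+3\rho+O_i.$$
Each $w_i$ is a function of a number of tests bounded independently of $X$ and $n$. Applying Lemmas 2 and 3 with $\rho=\delta/((m+1)k+5)$ gives our last theorem.

**Theorem 4.** *Suppose $R=r_2(\mathcal X)$ is finite. For all $s,k$ and $\delta>0$ there is an $n$ such that every finite $X$ has a weighting scheme with sample size $n$ for which, on every problem,*
$$\mathrm E\Big[\max_i\mathcal L(D_i,h_u,f)\Big]\le(2R+2)\,k\epsilon+\delta .$$

## 6 Conclusion

For binary hypotheses built from a family of tests, weights learned separately from unlabeled samples retain the $\epsilon$ guarantee of [12] exactly when the family is online learnable. For all other families the optimal factor is $\Omega(k)$. When such a family has finite four-way rank, uniform coefficients already attain this order, so tuning $z$ gains at most a factor depending on the rank.

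Two questions remain open. For families of infinite four-way rank that lack two independent orders, we have the lower bound but no general upper bound. We have also not determined the best sample sizes in Theorems 3 and 4.
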